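\documentclass[11pt]{article}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Eq}{\mathsf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\mv}[1]{\langle #1\rangle}

\title{Ohm's law for domain walls in Deep Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take the ground state of a Boltzmann machine with Gaussian couplings, keep it on one set of layers, reverse it on another, and optimize the remaining layers again. We consider machines without biases in which every neuron has the same total coupling variance, and we send the width of the layers to infinity first. We prove that, on any network of layers, the energy cost per unit width lies between two universal multiples of the effective conductance between the two sets. The lower constant is $(\int_0^1\sqrt{\gamma_\infty})^2$, where $\gamma_\infty$ is the zero-temperature Parisi order parameter, and it is sharp when the voltage drops across edges are small. Hence the cost decays like $1/K$ in a chain of depth $K$ and scales like $K^{d-2}$ on a $d$-dimensional torus. The same law holds at every temperature in the glass phase for overlap interfaces measured from a typical configuration, with boundary values in the interior of the equilibrium range. The exponent differs from the value $d-5/2$ predicted by Franz, Parisi and Virasoro for two replicas that relax together.
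\end{abstract}

\tableofcontents

\section{Introduction}

A Deep Boltzmann machine (DBM) with random couplings is a Sherrington--Kirkpatrick (SK) model arranged in layers. Its pressure was studied in the annealed and replica-symmetric regimes in \cite{ABCM}, and under a one-step breaking ansatz by Agliari, Albanese, Alemanno and Fachechi \cite{AAAF}. The exact limit is now known \cite{CIM,BCHIM}. If all neurons have the same total coupling variance, it equals the SK pressure whatever the architecture \cite{BS,CIM}. The pressure therefore says nothing about what depth does to the link between the input and the output of such a machine.

Here we measure that link. A ground state pairs an input pattern with an output pattern. We ask by how much energy the machine, given that input, prefers that output to its negative. In a ferromagnetic chain this margin stays proportional to the width at every depth. We show that in the spin glass it behaves like an electric current. For a machine as above, without biases, let $\cE$ be the margin per unit width in the limit of wide layers. Let $\cC$ be the effective conductance between input and output, the conductances being the coupling variances. Theorem~\ref{thm:zero} states that
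\[
\Upsilon\,\cC\le \cE\le(\Upsilon+\omega(\delta))\,\cC,\qquad
\Upsilon=\Big(\int_0^1\sqrt{\gamma_\infty(s)}\,ds\Big)^2 .
\]
Here $\delta$ is the largest voltage drop across an edge, and $\omega$ is a universal bounded function with $\omega(0+)=0$. Theorem~\ref{thm:pos} is the counterpart at inverse temperature $\beta>1$. It concerns the Franz--Parisi potential \cite{FP}, which is the cost of prescribing the overlaps with a typical equilibrium configuration. On a lattice, for slowly varying overlaps inside the equilibrium range, this potential becomes the elastic energy $\frac{\beta^2}{8d}\int\gamma(|p|)|\nabla p|^2$, where $\gamma$ is the Parisi distribution function (Corollary~\ref{cor:elastic}). The Parisi order parameter is thus a spin-wave stiffness, although the spins are binary.

The closest earlier work is that of Franz, Parisi and Virasoro \cite{FPV}; see also \cite{AFP,MP,Prism}. They constrain two replicas symmetrically, so that both adapt to the interface, and a replica computation gives them a cost of order $K^{d-5/2}$. We sample one replica first and freeze it, and we find $K^{d-2}$. Two other protocols have been studied by the replica method. A twist in replica space has mean-field exponent $d-2$ \cite{BD}, while a change from periodic to antiperiodic conditions costs nothing at mean-field level \cite{AMY}. We know of no earlier prediction of the formulas above.

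The proof rests on two recent theorems: the description of the SK Parisi measure by Lopatto \cite{Lop}, and the Hopf formula for non-convex vector spin glasses of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. For the lower bound, we apply that formula to $k$ copies of the reference and one further replica, and let $k\to\infty$. The trial path extends the homogeneous two-replica solution used in \cite{FPV}. For the upper bound, an interpolation in the spirit of \cite{FT,BS} yields a series law, which replaces the network by a weakly coupled one. There we build both configurations by incremental message passing \cite{Sub,Mon,AMS,HS}.

\section{The Franz--Parisi potential of the DBM}

Section~\ref{sec:def} introduces the model and the facts on the SK model that we need. Section~\ref{sec:el} sets up the comparison with resistor networks. Sections~\ref{sec:low} and \ref{sec:up} bound the potential from below and from above.

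\subsection{Definitions}\label{sec:def}

\begin{Definition}
A \emph{network} is a finite set $\Lambda$ with a symmetric stochastic matrix $(w_{xy})_{x,y\in\Lambda}$. Each vertex carries a layer $\sigma_x\in\{\pm1\}^n$. With independent $n\times n$ matrices $J_{xy}$ of standard Gaussians, the Hamiltonian is
\begin{equation}
H(\sigma):=\frac1{\sqrt{2n}}\sum_{x,y\in\Lambda}\sqrt{w_{xy}}\;\sigma_x\cdot J_{xy}\sigma_y .
\end{equation}
The Gibbs measure is $G(\sigma)=e^{\beta H(\sigma)}/Z$, with average $\mv{\cdot}$. With this sign, ground states maximize $H$. The pressure is $\cA_n:=n^{-1}\E\log Z$. The overlap profile $R(\sigma,\tau)$ has entries $R_x=\sigma_x\cdot\tau_x/n$, and $\E H(\sigma)H(\tau)=\frac n2\sum_{x,y}w_{xy}R_xR_y$.
\end{Definition}

\begin{Remark}\label{rem:chain}
The machine is restricted when $w_{xx}=0$ for all $x$. Simple random walk on a cycle gives the multi-layer model of \cite{AAAF} with equal widths and periodic ends, up to a rescaling of $\beta$. An open restricted chain with layers $0,\dots,K$ of widths $n,2n,\dots,2n,n$ is also covered. Split each inner layer into two vertices, and join vertices of consecutive layers with weight $1/4$, except on the two outer links, where the weight is $1/2$. We call this the \emph{balanced chain of depth $K$}.
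\end{Remark}

\begin{Definition}
For a set $S$ of profiles let $Z_\sigma(S):=\sum_{\tau:\,R(\sigma,\tau)\in S}e^{\beta H(\tau)}$. For $p\in[-1,1]^\Lambda$ we write $Z_\sigma(p)$ when $S$ consists of one attainable profile nearest to $p$. The \emph{potential} and the \emph{tilted pressure} are
\begin{equation}
\cV_n(p):=\frac1n\E\Big\langle\log\frac{Z}{Z_\sigma(p)}\Big\rangle,\qquad
\cA_n(\theta,p):=\frac1n\E\log\sum_\sigma e^{\beta H(\sigma)}Z_\sigma(p)^\theta .
\end{equation}
We denote by $\underline\cV$ and $\overline\cV$ the lower and upper limits of $\cV_n$ as $n\to\infty$.
\end{Definition}

Throughout, $\beta>1$. The log-concavity in the next proof is the one used in \cite{BCHIM} and in the works cited there.

\begin{Lemma}\label{lem:conc}
(a) Let $S$ contain an attainable profile. Let $F(J,\sigma)$ be either $\beta^{-1}\log Z_\sigma(S)$ or $\max\{H(\tau):R(\sigma,\tau)\in S\}$. Then $\log\E\mv{e^{\theta(F-\E\mv F)}}\le\theta^2n|\Lambda|/4$ for all real $\theta$.

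(b) $0\le\cA_n(\theta,p)-\cA_n-\theta(\cA_n-\cV_n(p))\le\theta^2\beta^2|\Lambda|/4$.

(c) $|\cV_n(p)-\cV_n(p')|\le C_\Lambda\beta\,(\|p-p'\|_\infty+1/n)^{1/2}$.
\end{Lemma}
\begin{proof}
Sample $\sigma$ from $G$ and multiply each entry $J_{xy,ij}$ by $\sigma_{x,i}\sigma_{y,j}$. The resulting array $\tilde J$ has density $2^{n|\Lambda|}G(\mathbf 1)$ with respect to the Gaussian measure. This density is log-concave because $\log Z$ is convex in the couplings. Moreover $F(J,\sigma)=F(\tilde J,\mathbf 1)$, which is $\sqrt{n|\Lambda|/2}$-Lipschitz in $\tilde J$. Concentration for uniformly log-concave measures \cite{BGL} gives (a). Jensen's inequality gives
\[
\theta\,\E\mv{\log Z_\sigma(p)}\le\E\log\mv{Z_\sigma(p)^\theta}\le\log\E\mv{Z_\sigma(p)^\theta},
\]
and (b) follows from (a).

Flipping at most $\epsilon n$ spins per layer changes $H$ by at most $C_\Lambda\sqrt{\epsilon n}\max\|J_{xy}\|$, and it can be done in at most $e^{C_\Lambda n\sqrt\epsilon}$ ways. The norms $\|J_{xy}\|$ are $O(\sqrt n)$ in mean and with high probability. This proves (c). We refer to it as the \emph{flipping bound}.
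\end{proof}

\begin{Definition}
Let $\mu$ be the Parisi measure of the SK model ($|\Lambda|=1$), and $\gamma(t):=\mu((-\infty,t])$. By \cite[Theorem 1.1]{Lop}, $\mu$ has support $[0,q_*]$ with $0<q_*<1$, a smooth density on $[0,q_*)$, and an atom at $q_*$. Let $\Phi$ solve
\[
\partial_t\Phi+\tfrac{\beta^2}2(\Phi_{zz}+\gamma\,\Phi_z^2)=0,\qquad
\Phi(t,z)=\log2\cosh z+\tfrac{\beta^2}2(1-t)\quad\text{for }t\ge q_* .
\]
The SK pressure is $\cP:=\Phi(0,0)-\frac{\beta^2}2\int_0^1t\gamma(t)\,dt$. For $t\in[0,\infty)$ define
\begin{equation}\label{eq:X}
dX_t=\beta^2\gamma(t)M_t\,dt+\beta\,dW_t,\quad X_0=0,\qquad M_t:=\Phi_z(t,X_t),\qquad f(t):=\E M_t^2 .
\end{equation}
Finally, set $\chi(t):=\beta\,\E\Phi_{zz}(t,X_t)$ for $t\le q_*$, and $\chi(t):=0$ for $t>q_*$.
\end{Definition}

We recall from \cite[Section 2]{Lop} that $\Phi$ is even and convex in $z$, that $dM_t=\beta\Phi_{zz}\,dW_t$, that $f$ is $C^1$, and that $f(t)=t$ on the support $[0,q_*]$. We also use the known identity \cite{BS,CIM}
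\begin{equation}\label{eq:pressure}
\lim_{n\to\infty}\cA_n=|\Lambda|\,\cP\qquad\text{for every network.}
\end{equation}

\begin{Lemma}\label{lem:SK}
(a) On $[0,q_*]$ we have $\chi(t)=\beta\int_t^1\gamma\le1$.

(b) The function $f$ increases strictly to $1$, and $f'\le1$.

(c) $\cP=\beta e_\beta+s_\beta$, where
\[
e_\beta:=\int_0^{q_*}\chi+\frac\beta2(1-q_*)^2,\qquad s_\beta:=\frac{\beta^2}2\int_{q_*}^\infty(1-f)(1-f')\,dt\le\E\,\mathsf S(M_{q_*}),
\]
and $\mathsf S(m)$ is the entropy of a spin of mean $m$.
\end{Lemma}
\begin{proof}
On $[0,q_*]$ we have $\beta^2\E\Phi_{zz}^2=f'=1$, so $\chi\le1$. It\^o's formula gives $\chi'=-\beta\gamma f'$, and $\chi(q_*)=\beta(1-q_*)$. This proves (a).

For $t\ge q_*$ we have $dM=\beta(1-M^2)\,dW$, so $f'>0$ and $\frac d{dt}\E\mathsf S(M_t)=-\frac{\beta^2}2(1-f)$. Hence $f\to1$, $M_\infty\in\{\pm1\}$, and
\begin{equation}\label{eq:s}
s_\beta=\E\mathsf S(M_{q_*})-\tfrac{\beta^2}4(1-q_*)^2 .
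\end{equation}
By Girsanov's theorem, the law of $X$ up to a time $t\ge q_*$ has density $\exp(\Phi(t,\beta W_t)-\int\Phi(r,\beta W_r)\mu(dr))$ with respect to that of $\beta W$. Therefore
\[
f'(t)=2\beta^2e^{\beta^2(1-t)/2}\,\E\,\Theta(\beta W_{t-q_*}),\qquad
\Theta(z):=\E\big[\cosh^{-3}(\beta W_{q_*}+z)\,e^{-\int\Phi(r,\beta W_r)\mu(dr)}\big].
\]
The function $\Theta$ is even, and it is log-concave by Pr\'ekopa's theorem, so it decreases in $|z|$. Thus $f'(t)\le f'(q_*)=1$, which proves (b).

It\^o's formula also gives
\[
\E\Phi(q_*,X_{q_*})=\Phi(0,0)+\tfrac{\beta^2}2\int_0^{q_*}t\gamma,\qquad
\E M_{q_*}X_{q_*}=\beta\int_0^{q_*}\chi+\beta^2\int_0^{q_*}t\gamma .
\]
Subtract these, and use $\log2\cosh z-z\tanh z=\mathsf S(\tanh z)$ and \eqref{eq:s}, to get (c).
\end{proof}

\subsection{Electrical Analogy}\label{sec:el}

We read $w_{xy}$ as a conductance. The power dissipated by a profile $R$ is
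\[
\cD_w(R):=\sum_{\{x,y\}}w_{xy}(R_x-R_y)^2,
\]
the sum being over unordered pairs of distinct vertices. Since $w$ is stochastic,
\begin{equation}\label{eq:cov}
\E H(\sigma)H(\tau)=\tfrac n2\big(|R|^2-\cD_w(R)\big).
\end{equation}
The next statement will let us combine resistors in series.

\begin{Proposition}\label{prop:comp}
Let $w,w'$ be networks on $\Lambda$ such that $\cD_{w'}\le\cD_w$ as quadratic forms. Then
\[
\overline\cV_w(p)\le\overline\cV_{w'}(p)+\tfrac{\beta^2}2\big(\cD_w(p)-\cD_{w'}(p)\big).
\]
\end{Proposition}
\begin{proof}
Put $B:=\cD_w-\cD_{w'}\ge0$, and note that $B(\mathbf 1)=0$. Fix $\theta\in(0,1)$ and consider the tilted pressure of $\sqrt tH_w+\sqrt{1-t}H_{w'}$, with independent Hamiltonians. Draw $\sigma$ with weight $e^{\beta H(\sigma)}Z_\sigma(p)^\theta$. Given $\sigma$, draw $\tau,\tilde\tau$ independently from the restricted Gibbs measure. Let $(\sigma',\tau')$ be an independent copy of $(\sigma,\tau)$. By Gaussian integration by parts and \eqref{eq:cov}, the $t$-derivative is
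\[
\frac{\beta^2}4\E\Big[-2\theta B(R(\sigma,\tau))+\theta(1-\theta)B(R(\tau,\tilde\tau))+B(R(\sigma,\sigma'))+2\theta B(R(\sigma,\tau'))+\theta^2B(R(\tau,\tau'))\Big].
\]
This is at least $-\theta\beta^2B(p)/2-o(1)$. Integrate in $t$, apply Lemma~\ref{lem:conc}(b) to both networks, and let $n\to\infty$ using \eqref{eq:pressure}. Then divide by $\theta$ and let $\theta\to0$.
\end{proof}

\begin{Definition}
Let $\Eq$ denote the average over $q\sim\mu$, and let $[p]_q:=\max(-q,\min(p,q))$. The \emph{edge cost} of $p,p'\in[-1,1]$ is
\begin{equation}\label{eq:c}
c(p,p'):=\frac{\beta^2}4\Eq\Big[2(p-p')^2-2([p]_q-[p']_q)^2-(|p|\vee q-|p'|\vee q)^2-(|p|\vee q_*-|p'|\vee q_*)^2\Big].
\end{equation}
We also set
\[
\Omega(p):=\int_0^{[p]_{q_*}}\sqrt{\gamma(|s|)}\,ds,\qquad
\gamma^\ell(s):=4\gamma(s)-3\gamma(s-\ell),\qquad
\rho_p(t):=\sgn(p)\mathbf 1_{\{0\le t<|p|\}} .
\]
\end{Definition}

\begin{Lemma}\label{lem:c}
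(a) $c(p,p')\ge\frac{\beta^2}4(\Omega(p)-\Omega(p'))^2$.

(b) If $-q_*\le p\le p'\le q_*$ and $p'-p\le\ell$, then $c(p,p')\le\frac{\beta^2}4(p'-p)\int_p^{p'}\gamma^\ell(|s|)\,ds$.

(c) If $s=|p|\le s'=|p'|\le q_*$, then
\[
\frac{c(p,p')}\beta=\int(\rho_p-\rho_{p'})^2\Big(\chi(t)-\frac{\chi(s)+\chi(s')}2\Big)dt+\frac12\int_s^{s'}(\chi(t)-\chi(s'))\,dt .
\]
\end{Lemma}
\begin{proof}
Let $I$ be the interval between $p$ and $p'$. Let $\alpha,\lambda,\lambda_*$ be the lengths of its parts where $|s|\le q$, $q<|s|\le q_*$ and $|s|>q_*$. The bracket in \eqref{eq:c} is at least
\[
2(\alpha+\lambda+\lambda_*)^2-2\alpha^2-(\lambda+\lambda_*)^2-\lambda_*^2\ge(\alpha+\lambda)\lambda .
\]
With $I_0=I\cap[-q_*,q_*]$, the right side has mean $|I_0|\int_{I_0}\gamma(|s|)\,ds$. The Cauchy--Schwarz inequality gives (a).

In (b) we have $\lambda_*=0$. If $\alpha=0$, then $I$ lies on one side of the origin and the bracket equals $|I|\lambda$. Otherwise the bracket is at most $4|I|\lambda$, and $q>|s|-\ell$ for all $s\in I$. So $\Eq[\lambda\mathbf 1_{\alpha>0}]\le\int_I(\gamma(|s|)-\gamma(|s|-\ell))\,ds$, and (b) follows.

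For (c), write $\chi(t)=\beta\,\Eq[1-t\vee q]$ and fix $q$. Let $L=s'-s$ and $y=(q\wedge s')\vee s-s$. If $pp'\ge0$, both sides equal $\frac\beta4(L^2+2Ly-3y^2)$. If $pp'<0$, both have the additional term $2\beta(ss'-(s\wedge q)(s'\wedge q))$.
\end{proof}

\subsection{Lower bound}\label{sec:low}

We first state the result of \cite{BCHIM} in our sign convention, for spins in $\{\pm1\}^D$ with counting measure. A \emph{path} is a bounded right-continuous map $h$ from $[0,1)$ to the positive semidefinite $D\times D$ matrices, nondecreasing in the semidefinite order. We write $h(1)$ for its limit at $1$, and $(h,\pi):=\int_0^1\operatorname{tr}h\pi$. Let $(v_\alpha)$ be the Poisson--Dirichlet cascade with uniform overlap $\alpha\wedge\alpha'$. Let $Y^h$ be the centered Gaussian field on it with covariance $h(\alpha\wedge\alpha')$. For a function $\lambda$ and a law $\nu$ on $\{\pm1\}^D$, set
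\[
\psi(h,\lambda):=\E\log\sum_\alpha v_\alpha\sum_se^{Y^h(\alpha)\cdot s-\frac12s\cdot h(1)s+\lambda(s)},\qquad
\psi^\nu(h):=\inf_\lambda\{\psi(h,\lambda)-\nu(\lambda)\},
\]
and $R_\nu:=\int ss^{\mathsf T}d\nu$.

\textbf{Hopf formula} \cite[Theorems 1.1 and 2.4]{BCHIM}. \emph{The function $\psi^\nu$ is concave. Let $\mathbf H$ be a centered Gaussian field on $(\mathbb R^D)^n$ with covariance $n\xi(\mathbf s\mathbf s'^{\mathsf T}/n)$, where $\xi$ is a polynomial with $\xi(0)=0$. Let $\Sigma_n$ be the set of configurations with a prescribed empirical law converging to $\nu$. Then, for every path $h_0$ and independent copies $Y^{h_0}_i$,}
\begin{multline}\label{eq:hopf}
\lim_n\frac1n\E\log\sum_\alpha v_\alpha\sum_{\mathbf s\in\Sigma_n}e^{\mathbf H(\mathbf s)+\sum_iY_i^{h_0}(\alpha)\cdot\mathbf s_i}\\
=\inf_\pi\Big\{\sup_h\big[\psi^\nu(h)+\tfrac12(h,\pi)\big]+\tfrac12\Big[\xi(R_\nu)-\int_0^1\xi(\pi)\Big]+\tfrac12\big[\operatorname{tr}h_0(1)R_\nu-(h_0,\pi)\big]\Big\},
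\end{multline}
\emph{where $\pi$ and $h$ range over paths.}

The function $\psi$ is computed by Parisi's recursion, which integrates the increment $dh(v)$ by $F\mapsto v^{-1}\log\E e^{vF}$. The recursion tilts the law of the field, and the spin is drawn given the final field. Let $m(v)$ be the conditional mean of the spin given the field up to level $v$. The gradient of $\psi$ in $\lambda$ is the law of the spin. Its gradient in $h$ is $-\pi/2$, where $\pi(v)=\E\,m(v)m(v)^{\mathsf T}$ (see \cite[Section 5]{CM}).

Suppose that $\nu$ and $\pi$ arise in this way from some $(h,\lambda)$. By convexity in $\lambda$, the function $\psi(\cdot,\lambda)-\nu(\lambda)$ touches $\psi^\nu$ from above at $h$. Since $\psi^\nu$ is concave,
\begin{equation}\label{eq:touch}
\sup_{h'}\big[\psi^\nu(h')+\tfrac12(h',\pi)\big]=\psi(h,\lambda)-\nu(\lambda)+\tfrac12(h,\pi).
\end{equation}

\begin{Proposition}\label{prop:low}
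For every network and every $p\in[-1,1]^\Lambda$,
\[
\underline\cV(p)\ge\sum_{\{x,y\}}w_{xy}\,c(p_x,p_y)\ge\frac{\beta^2}4\cD_w(\Omega(p)).
\]
\end{Proposition}
\begin{proof}
The second inequality is Lemma~\ref{lem:c}(a). For the first, we may assume $|p_x|<1$ by Lemma~\ref{lem:conc}(c). Fix $k\ge2$. We use replicas $1,\dots,k$ for the reference $\sigma$ and replica $0$ for $\tau$.

\emph{Step 1: one layer.} Consider a value $p\in[0,1)$; for negative $p$, reverse the field and the spin of replica $0$. Let $r:=f^{-1}(p)$ and $T>r\vee q_*$. Let $t_1(v)$ and $t_0(v)$ be the quantile functions of the distribution functions
\[
\zeta_1(t)=\begin{cases}\gamma(t)/(k+1),&t<r,\\ \gamma(t)/k,&r\le t<T,\\ 1,&t\ge T,\end{cases}
\qquad
\zeta_0(t)=\begin{cases}\gamma(t)/(k+1),&t<r,\\ \gamma(t),&t\ge r.\end{cases}
\]
For $i,j\ge1$ put $t_{ij}=t_1$, $t_{00}=t_0$ and $t_{0j}=t_{j0}=t_1\wedge r=t_0\wedge r$. Define
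\[
h_{ij}:=\beta^2t_{ij},\qquad\lambda(s):=\tfrac12\sum_{i\ne j}h_{ij}(1)s_is_j .
\]
So all $k+1$ replicas share one field until time $r$. After that, replica $0$ and the group $1,\dots,k$ receive independent increments.

Whenever $j$ replicas share a field, the exponent of the recursion is $\gamma(t)/j$. The recursion is therefore solved by $j\Phi$ on each branch, and the tilted field of each replica follows \eqref{eq:X}. Consequently
\[
\psi(h,\lambda)=(k+1)\big(\Phi(0,0)-\tfrac{\beta^2}2\big),\qquad\pi_{ij}=f(t_{ij}),\qquad(R_\nu)_{ij}=f(t_{ij}(1))\ \text{ for }i\ne j .
\]
For every continuous $g$,
\begin{equation}\label{eq:mass}
\sum_{i,j}\int_0^1g(t_{ij}(v))\,dv-\sum_{i\ne j}g(t_{ij}(1))=(k+1)\int g\,d\mu .
\end{equation}
Indeed, the two measures agree away from $r$ and $T$. At $T$ the left one has mass $k^2(1-1/k)-k(k-1)=0$, and both have total mass $k+1$. Apply \eqref{eq:mass} to $tf(t)$ and to $f(t)^2$, both of which equal $t^2$ on the support of $\mu$. Since $\cP=\Phi(0,0)-\frac{\beta^2}4(1-\int t^2d\mu)$, we obtain
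\begin{equation}\label{eq:site}
\psi(h,\lambda)-\nu(\lambda)+\tfrac12(h,\pi)+\tfrac{\beta^2}4\big(\operatorname{tr}R_\nu^2-(\pi,\pi)\big)=(k+1)\cP .
\end{equation}

\emph{Step 2: the network.} Take $D=(k+1)|\Lambda|$ and $\mathbf H=\beta\sum_{j=0}^kH(\sigma^j)$. Use Step 1 in layer $x$ with the value $p_x$, with a common $T$ and with independent fields. Then $\nu$ is a product, and $\pi$ is block diagonal because each layer is centered. Let $h_0(v)$ be diagonal, with entry $k^2\kappa\,\mathbf 1_{v\ge1/k}$ for replica $1$ in each layer and zero otherwise, where $\kappa>0$. By \eqref{eq:cov}, \eqref{eq:touch} and \eqref{eq:site}, the limit \eqref{eq:hopf} is at most
\begin{equation}\label{eq:rhs}
(k+1)|\Lambda|\cP-\sum_{\{x,y\}}w_{xy}c_k(p_x,p_y)+\tfrac12k^2\kappa|\Lambda|\big(1-(1-\tfrac1k)f(T)\big).
\end{equation}
Here, with norms in $L^2(0,1)$ and $\pi'$ the path associated with $p'$,
\[
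c_k(p,p'):=\tfrac{\beta^2}4\Big[2k\big((p-p')^2-\|\pi_{01}-\pi'_{01}\|^2\big)-\|\pi_{00}-\pi'_{00}\|^2-k^2\|\pi_{11}-\pi'_{11}\|^2\Big].
\]
This quantity does not depend on $T$.

\emph{Step 3: the field $h_0$ selects the reference.} Let $a_\sigma$ be the sum of $e^{\mathbf H}$ over the elements of $\Sigma_n$ with $\sigma^1=\sigma$. With $g$ standard Gaussian in $\mathbb R^{n|\Lambda|}$, the quantity under the limit in \eqref{eq:hopf} equals
\begin{equation}\label{eq:lhs}
\frac kn\E\log\E_g\Big(\sum_\sigma a_\sigma e^{k\sqrt\kappa\,g\cdot\sigma}\Big)^{1/k}
\ge\frac kn\E\log\sum_\sigma a_\sigma^{1/k}+k|\Lambda|\Big(\frac\kappa2+\log\mathbb P(g_1>-\sqrt\kappa)\Big).
\end{equation}
For the inequality, keep only the term $\sigma=\sgn g$. We claim that
\begin{equation}\label{eq:claim}
\frac kn\E\log\sum_\sigma a_\sigma^{1/k}\ge(k+1)\cA_n-\cV_n(p)-\epsilon_T-o(1),
\end{equation}
where $\epsilon_T\to0$ as $T\to\infty$.

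Draw $\sigma$ from $G$, then $\tau$ from the restricted Gibbs measure. Averaged over $J$, the pair is uniform among pairs with the prescribed profile, by invariance under sign changes and permutations within layers. So with high probability the empirical law of $(\tau,\sigma,\dots,\sigma)$ is close to the limit of $\nu$ as $T\to\infty$. Such a tuple can be moved into $\Sigma_n$ by changing a fraction of the sites that vanishes as $T\to\infty$; call the pair \emph{good}. By Lemma~\ref{lem:conc}(a), with high probability there is a set of $\sigma$ of Gibbs mass at least $1/2$ for which the good $\tau$ contribute at least $e^{n(\cA_n-\cV_n(p)-o(1))}$ to $Z_\sigma(p)$. The flipping bound and the subadditivity of $x\mapsto x^{1/k}$ then give, with high probability,
\[
\sum_\sigma a_\sigma^{1/k}\ge\tfrac12Z\,e^{n(\cA_n-\cV_n(p)-\epsilon_T-o(1))/k}.
\]
Gaussian concentration turns this into \eqref{eq:claim}.

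Combine \eqref{eq:rhs}--\eqref{eq:claim} with \eqref{eq:pressure}. Let $T\to\infty$, so that the terms $k\kappa|\Lambda|/2$ cancel, and then let $\kappa\to\infty$. The result is $\underline\cV(p)\ge\sum w_{xy}c_k(p_x,p_y)$.

\emph{Step 4: $c_k\to c$.} Let $q(\cdot)$ be the quantile function of $\mu$. It is uniformly continuous, since the support of $\mu$ is an interval.

We have $\pi_{01}(v)=[p]_{q((k+1)v)}$ for $v<1/(k+1)$. For larger $v$ we have $\pi_{01}(v)=p$ and $\pi_{00}(v)=|p|\vee q(v)$. These yield the first three terms of \eqref{eq:c}.

For $v<1/(k+1)$, both $\pi_{11}$ and $\pi'_{11}$ lie in $[q(kv),q((k+1)v)]$. The length of this interval tends to zero uniformly, and its integral over $v$ is at most $k^{-2}$. So this range contributes $o(1)$ to $k^2\|\pi_{11}-\pi'_{11}\|^2$. For $1/(k+1)\le v<1/k$ we have $\pi_{11}=|p|\vee q(kv)$, which yields the last term of \eqref{eq:c}. For $v\ge1/k$ both paths equal $f(T)$.
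\end{proof}

\subsection{Upper bound}\label{sec:up}

We now show that the first bound of Proposition~\ref{prop:low} is attained to first order when the layers are weakly coupled. The tool is a form of Bolthausen's conditioning argument \cite{Bol}.

\begin{Lemma}\label{lem:explore}
For each $x$, let $(g^k_{xy})_{k\le m,\,y\in\Lambda}$ be independent standard Gaussians. Let $U_x^1,\dots,U_x^m$ be bounded and orthogonal in $L^2$, with $U^k_x$ a function of $(g^j_{xy})_{j<k,\,y\in\Lambda}$ and of independent auxiliary variables. Give each site $(x,i)$ its own auxiliary variables, independent of $J$.

Then one can construct independent copies of the $g^k_{xy}$ at all sites, successively in $k$, from $J$, further independent noise and the vectors $u^1,\dots,u^k$. Here $u^k$ lists the values of $U^k$ at the sites. For all constants $c_x^k$, the vector $z_x=\sum_kc_x^ku_x^k$ satisfies, in probability,
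\begin{equation}\label{eq:energy}
\frac{H(z)}n\to\sum_x\E\Big[F_x\sum_kc^k_xU^k_x\Big],\qquad F_x:=\sum_{y,k}\sqrt{w_{xy}}\,c_y^k\,\|U_y^k\|_2\,g^k_{xy}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Gamma_{xy}=(J_{xy}+J_{yx}^{\mathsf T})/\sqrt{2n}$, so that $H(z)=\frac12\sum_{x,y}\sqrt{w_{xy}}\,z_x\cdot\Gamma_{xy}z_y$. Apply Gram--Schmidt to $u_x^1,\dots,u_x^k$ to get orthonormal vectors $e_x^1,\dots,e_x^k$, completing by a fixed rule in case of degeneracy. Let $\Pi_x^k$ project on their span. With fresh Gaussian vectors $\hat g^k_{xy}$, set
\[
\mathbf g_{xy}^k:=\sqrt n\,(1-\Pi_x^k)\Gamma_{xy}e_y^k+\Pi_x^k\hat g^k_{xy}.
\]
By induction, given the auxiliary variables and the products $\Gamma_{xy}e_y^j$ with $j<k$, the blocks $(1-\Pi_x^{k-1})\Gamma_{xy}(1-\Pi_y^{k-1})$ keep their original Gaussian law. The vectors $\mathbf g^k_{xy}$ and the numbers $e_x^k\cdot\Gamma_{xy}e_y^k$ use disjoint entries of these blocks. So the $\mathbf g_{xy}^k$ are independent standard Gaussian vectors, independent of the past, and $e_x^k\cdot\Gamma_{xy}e_y^k\to0$.

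The law of large numbers now gives $u_x^k=\sqrt n\|U_x^k\|_2e_x^k+o(\sqrt n)$. For $l>k$ we have $e_x^l\cdot\Gamma_{xy}e_y^k=e_x^l\cdot\mathbf g^k_{xy}/\sqrt n$, and so $u_x^l\cdot\Gamma_{xy}u_y^k/n\to\|U_y^k\|_2\,\E[U_x^lg^k_{xy}]$. The last expectation vanishes for $l\le k$. Summing and using $\Gamma_{yx}=\Gamma_{xy}^{\mathsf T}$ gives \eqref{eq:energy}.
\end{proof}

\begin{Proposition}\label{prop:up}
Let $\eta_x:=1-w_{xx}$. There is a numerical constant $C$ such that, for every network, every $p\in[-q_*,q_*]^\Lambda$ and every $\iota\in(0,1]$,
\begin{equation}\label{eq:up}
\overline\cV(p)\le\sum_{\{x,y\}}w_{xy}\,c(p_x,p_y)+C\beta\sum_x\eta_x\Big(\chi(|p_x|)-\chi(|p_x|+\iota)+\frac{\eta_x}\iota\Big).
\end{equation}
Moreover, $\liminf_nn^{-1}\E\max H\ge|\Lambda|e_\beta$.
\end{Proposition}
\begin{proof}
Take a uniform grid $(t_k)$ on $[0,T]$ containing $q_*$, with mesh $\varrho$. Round the $|p_x|$ and $\iota$ down to the grid. The sign $\approx$ allows errors that vanish as $\varrho\to0$ and then $T\to\infty$. We apply Lemma~\ref{lem:explore} to the steps of $\sigma$ followed by those of $\tau$.

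\emph{Step 1: the reference.} Let $g_x^k:=\sum_y\sqrt{w_{xy}}\,g_{xy}^k$, and let $g_x^0$ be auxiliary. In layer $x$, build a Brownian motion $W^x$ whose increment over $[t_k,t_{k+1}]$ is
\begin{equation}\label{eq:incr}
\sqrt\varrho\,\Big(\sqrt{f'(t_k)}\,g_x^k+\sqrt{1-f'(t_k)}\,\vartheta_x^k\Big).
\end{equation}
The $\vartheta^k_x$ are auxiliary standard Gaussians, which we call \emph{thermal}. The formula makes sense by Lemma~\ref{lem:SK}(b), and the thermal term is absent before $q_*$. Between grid points and after $T$, complete $W^x$ with further auxiliary noise.

Solve \eqref{eq:X}. Let $U_x^k=M_{t_k}-M_{t_{k-1}}$, with a last increment $M_\infty-M_T$. These sum to a spin $\sigma_x=M_\infty$. Since $\|U^k_x\|_2^2=f(t_k)-f(t_{k-1})$, the contribution of each layer to \eqref{eq:energy} is
\[
\approx\int_0^\infty\beta\,\E\Phi_{zz}(t,X_t)\,f'(t)\,dt=e_\beta .
\]
This proves the last assertion.

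\emph{Step 2: the second configuration.} Write $\rho_x=\rho_{p_x}$ and $r_x=\sum_yw_{xy}\rho_y$. In layer $x$ we restart \eqref{eq:X} at time $|p_x|$ from $\sgn(p_x)X_{|p_x|}$, with a Brownian motion $\tilde W^x$ independent of $W^x$, specified below. By symmetry, the new martingale has the law of $(M_t)_{t\ge|p_x|}$. Its increments $\tilde U_x^k$, set to zero for $t_k\le|p_x|$, are orthogonal to each other and to all the $U_x^j$. Its limit is the spin
\[
\tau_x=\sum_k\rho_x(t_{k-1})U_x^k+\sum_k\tilde U_x^k,\qquad\text{and}\qquad\E\sigma_x\tau_x=p_x .
\]
The field of $\tau$ in \eqref{eq:energy} is a sum of independent centered Gaussians,
\[
F_x=\sqrt\varrho\sum_kr_x(t_{k-1})\,g_x^k+N_x+\sum_kB_x^k .
\]
The term $N_x$ is the part produced during the steps of $\sigma$ that is orthogonal to all the $g_x^k$. Its variance is $\int(\sum_yw_{xy}\rho_y^2-r_x^2)$. The term $B_x^k$ is produced by the $k$-th step of $\tau$. For $t_k\le q_*$ its variance is $\varrho\,(1-o_x(t_{k-1}))$, where $o_x(t):=\sum_yw_{xy}\mathbf 1_{|p_y|>t}$.

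Call $N_x+\sum_{t_k<|p_x|}B_x^k$ the \emph{reserve} of layer $x$. It is known when that layer restarts, and its variance is $\approx A_x$, where
\begin{equation}\label{eq:reserve}
A_x=\sum_yw_{xy}\Big[\int(\rho_x-\rho_y)^2+(|p_x|-|p_y|)_+\Big]-\int(r_x-\rho_x)^2 .
\end{equation}
We have $0\le A_x\le5\eta_x$, and the last integral is at most $4\eta_x^2$.

Using auxiliary noise, split the reserve into independent identically distributed Gaussian pieces, one for each grid interval in $[|p_x|,|p_x|+\iota]$. For $|p_x|\le t_k<q_*$, let the increment of $\tilde W^x$ over $[t_k,t_{k+1}]$ be $B_x^k$ plus the piece of that interval, if any, normalized to variance $\varrho$. If this sum vanishes, use auxiliary noise. From $q_*$ on, use \eqref{eq:incr} with the normalized $B_x^k$ and new thermal variables. Complete $\tilde W^x$ as in Step 1.

By \eqref{eq:energy}, $H(\tau)/n$ converges to a number $\approx\tilde e$, where
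\[
\tilde e=\sum_x\bigg[\int\chi\,\rho_xr_x+\int_{|p_x|}^{q_*}\chi\,\Big(1-o_x+\frac{A_x}\iota\mathbf 1_{[|p_x|,|p_x|+\iota]}\Big)^{1/2}+\frac\beta2(1-q_*)^2\bigg].
\]
Now $\sum_x\rho_xr_x=\sum_x\rho_x^2-\cD_w(\rho)$, and $o_x\le\eta_x$ on the range of the second integral. Use $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$, and recall that $\chi$ is nonincreasing with values in $[0,1]$. This gives
\[
|\Lambda|e_\beta-\tilde e\le\int\chi\,\cD_w(\rho)+\frac12\sum_x\Big[\int_{|p_x|}^{q_*}\chi\,o_x-A_x\chi(|p_x|+\iota)\Big]+C\sum_x\frac{\eta_x^2}\iota .
\]
Replace $\chi(|p_x|+\iota)$ by $\chi(|p_x|)$, at a cost included in the last sum of \eqref{eq:up}. Then insert \eqref{eq:reserve} and collect the terms of each edge. They form the expression in Lemma~\ref{lem:c}(c). Hence $\beta(|\Lambda|e_\beta-\tilde e)$ is at most the right side of \eqref{eq:up}.

\emph{Step 3: entropy.} For a fixed configuration $\varsigma$ define
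\[
L(\varsigma):=\sum_{x,i,k}\Big(b^k_{x,i}\vartheta^k_{x,i}-\tfrac12(b^k_{x,i})^2\Big),\qquad
b^k_{x,i}:=\beta\sqrt{\varrho\,(1-f'(t_k))}\,\big(\varsigma_{x,i}-M_{x,i}(t_k)\big).
\]
Condition on $J$ and on all noise except the thermal variables of Step 1. The vector $b^k$ depends only on the $\vartheta^j$ with $j<k$, so $e^{L(\varsigma)}$ has conditional mean one. For any set $\mathcal S$ determined by the conditioning, a union bound gives
\[
\mathbb P\big(\sigma\in\mathcal S,\ L(\sigma)\ge ns\,\big|\,\cdot\,\big)\le|\mathcal S|\,e^{-ns}.
\]
By the law of large numbers, $L(\sigma)/n$ converges to a number $\approx|\Lambda|s_\beta$. Indeed, per site the linear term has mean $\approx\beta^2\int(1-f')(1-f)$, and the quadratic term has half that mean. Fix $\epsilon>0$, and take $T$ large and $\varrho$ small. Then a set that contains $\sigma$ with high probability has at least $e^{n(|\Lambda|s_\beta-\epsilon)}$ elements with high probability. The same holds for $\tau$ and its own thermal variables, and in that case the set may depend on $\sigma$.

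Apply this first to the set of $\tau$ with $H(\tau)\ge n(\tilde e-\epsilon)$ and $\|R(\sigma,\tau)-p\|_\infty\le\epsilon$. With the flipping bound, it shows that with high probability
\[
H(\sigma)\ge n(|\Lambda|e_\beta-\epsilon),\qquad\log Z_\sigma(p)\ge n\big(\beta\tilde e+|\Lambda|s_\beta-O(\sqrt\epsilon)\big).
\]
Then apply it to the set of all $\sigma$ with these two properties. Gaussian concentration and Lemma~\ref{lem:SK}(c) give, for $\theta>0$,
\[
\liminf_n\cA_n(\theta,p)\ge|\Lambda|\cP+\theta(\beta\tilde e+|\Lambda|s_\beta).
\]
By Lemma~\ref{lem:conc}(b) and \eqref{eq:pressure}, letting $\theta\to0$ yields $\overline\cV(p)\le\beta(|\Lambda|e_\beta-\tilde e)$.
\end{proof}

\section{Ohm's law for the DBM}

We now impose overlaps only on two sets of layers. Section~\ref{sec:def2} defines the corresponding costs. They are evaluated at positive temperature in Section~\ref{sec:pos} and for ground states in Section~\ref{sec:zero}.

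\subsection{Definitions}\label{sec:def2}

\begin{Definition}
Let the network be connected, and let $\Lambda_-,\Lambda_+$ be disjoint nonempty subsets of $\Lambda$. The \emph{voltage} $\varphi$ minimizes $\cD_w$ among functions equal to $0$ on $\Lambda_-$ and to $1$ on $\Lambda_+$. The \emph{effective conductance} and the \emph{largest drop} are
\[
\cC:=\cD_w(\varphi),\qquad\delta:=\max\{|\varphi_x-\varphi_y|:w_{xy}>0\}.
\]
\end{Definition}

\begin{Definition}
For $-1\le a<b\le1$, let $S_{a,b}$ be the set of profiles that are at most $a$ on $\Lambda_-$ and at least $b$ on $\Lambda_+$. With $\sigma^*$ a ground state, the \emph{interface cost} and the \emph{domain-wall energy} are
\begin{align}
I_n(a,b)&:=\frac1n\E\Big\langle\log\frac Z{Z_\sigma(S_{a,b})}\Big\rangle,\\
\cE_n&:=\frac1n\E\Big[H(\sigma^*)-\max\{H(\tau):\tau=\sigma^*\text{ on }\Lambda_+,\ \tau=-\sigma^*\text{ on }\Lambda_-\}\Big].
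\end{align}
\end{Definition}

There are polynomially many attainable profiles, so Lemma~\ref{lem:conc}(a),(c) gives $I_n(a,b)=\inf_{S_{a,b}}\cV_n+o(1)$. By equicontinuity, Proposition~\ref{prop:low} and the definition of $\cC$,
\begin{equation}\label{eq:lowI}
\liminf_nI_n(a,b)\ge\tfrac{\beta^2}4\big(\Omega(b)-\Omega(a)\big)^2\,\cC,\qquad
\limsup_nI_n(a,b)\le\inf_{S_{a,b}}\overline\cV .
\end{equation}

\subsection{Positive-temperature solution}\label{sec:pos}

\begin{Lemma}\label{lem:series}
Let $g:[0,1]\to[a,b]$ be a piecewise linear increasing bijection with largest slope $\bar g$, and let $p=g(\varphi)$. Suppose that $\ell$ is small in terms of $g$, and that $\bar g\delta\le\ell$. Then there is a network $w'$ on $\Lambda$ with the following properties.

(a) $\cD_{w'}\le\cD_w$, with equality at $p$.

(b) $\ell\le|p_x-p_y|\le3\ell$ whenever $x\ne y$ and $w'_{xy}>0$.

(c) The numbers $\eta_x=1-w'_{xx}$ satisfy $\eta_x\le\bar g\delta/\ell$ and $\sum_x\eta_x\le2\bar g^2\cC/\ell^2$.

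(d) For almost every $u\in[0,1]$,
\[
\sum_{p_x<g(u)<p_y}w'_{xy}(p_y-p_x)\le\cC\sup_{|u'-u|\le\delta}g'(u').
\]
\end{Lemma}
\begin{proof}
Write $\Delta_e$ and $\Delta_P$ for increments along an edge and along a path. The current $w_e\Delta_e\varphi$ is an acyclic flow of strength $\cC$ from $\Lambda_-$ to $\Lambda_+$. It is therefore a positive combination of paths between these sets along which $\varphi$ increases strictly \cite{LP}.

On such a path, write the slope $\Delta_ep/\Delta_e\varphi$ as the integral over $s>0$ of the indicator that it exceeds $s$. Consider a maximal run of consecutive edges with slope above $s$. It meets a linear piece of $g$ with slope above $s$, so it contains all edges of the path lying inside that piece. For small $\ell$, the function $p$ thus increases by at least $\ell$ along the run. Since $\Delta_ep\le\ell$, the run can be cut into subpaths with $\ell\le\Delta_Pp\le3\ell$. We obtain finitely many subpaths $P$, with weights $j_P>0$, such that
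\[
w_e\Delta_ep=\sum_{P\ni e}j_P\qquad\text{for every edge }e .
\]

Join the two ends of each $P$ by a conductance $j_P/\Delta_Pp$, and let $w'_{xy}$ be the total conductance between $x\ne y$. Then (b) holds. Also $\sum_{y\ne x}w'_{xy}\le\ell^{-1}\sum_yw_{xy}|p_x-p_y|\le\bar g\delta/\ell\le1$, so diagonal entries can be added to make $w'$ stochastic. For any $R$, the Cauchy--Schwarz inequality gives
\[
\frac{(\Delta_PR)^2}{\Delta_Pp}\le\sum_{e\in P}\frac{(\Delta_eR)^2}{\Delta_ep},
\]
with equality at $R=p$. Summing with weights $j_P$ proves (a). Next, $\ell^2\sum_x\eta_x\le2\cD_{w'}(p)\le2\bar g^2\cC$, which completes (c). Finally, the sum in (d) is the same for $w'$ as for $w$, and the current $w_e\Delta_e\varphi$ across the level $u$ totals $\cC$.
\end{proof}

\begin{Theorem}\label{thm:pos}
Let $\beta>1$ and $-q_*<a<b<q_*$, and set
\[
\Upsilon_\beta(a,b):=\frac{\beta^2}4\Big(\int_a^b\sqrt{\gamma(|s|)}\,ds\Big)^2 .
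\]
There is a bounded function $\omega$, depending only on $\beta,a,b$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for every connected network and all $\Lambda_\pm$,
\[
\Upsilon_\beta(a,b)\,\cC\le\liminf_nI_n(a,b)\le\limsup_nI_n(a,b)\le\big(\Upsilon_\beta(a,b)+\omega(\delta)\big)\,\cC .
\]
\end{Theorem}
\begin{proof}
The lower bound is \eqref{eq:lowI}. For the upper bound, take $p$ and $w'$ from Lemma~\ref{lem:series}. Proposition~\ref{prop:comp} gives $\overline\cV_w(p)\le\overline\cV_{w'}(p)$. Apply Proposition~\ref{prop:up} to $w'$, and then Lemma~\ref{lem:c}(b). We find
\begin{equation}\label{eq:ratio}
\frac{\overline\cV_w(p)}{\cC}\le\frac{\beta^2}4\int_0^1\gamma^{3\ell}(|g(u)|)\,g'(u)\sup_{|u'-u|\le\delta}g'(u')\,du
+\frac{C\beta\bar g^2}{\ell^2}\Big(\max_x\big[\chi(|p_x|)-\chi(|p_x|+\iota)\big]+\frac{\bar g\delta}{\ell\iota}\Big).
\end{equation}
For small $\iota$ the maximum is at most $\beta\iota$, since $|a|,|b|<q_*$. The bound then depends on the network only through $\delta$.

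Let $\delta\to0$, then $\iota\to0$, then $\ell\to0$. The limit is $\frac{\beta^2}4\int_a^b\gamma(|s|)\,j(s)\,ds$, where $j=g'\circ g^{-1}$. Here $j$ can be any positive step function with $\int_a^b1/j=1$. Approximating $1/j\propto\sqrt{\gamma(|s|)+\epsilon}$ and letting $\epsilon\to0$ gives $\Upsilon_\beta(a,b)$.

It remains to bound the ratio for arbitrary $\delta$. Take $g$ linear, and contract each entire path of the current in the proof of Lemma~\ref{lem:series}. Property (a) still holds, and now $\eta_x\le\sum_yw_{xy}|\varphi_x-\varphi_y|\le1$ and $\sum_x\eta_x=2\cC$. Lemmas~\ref{lem:SK}(a) and \ref{lem:c}(b) give $c(a,b)\le4\beta$. Proposition~\ref{prop:up} with $\iota=1$ yields
\begin{equation}\label{eq:crude}
\overline\cV_w(p)\le C\beta\,\cC,
\end{equation}
with a numerical constant. This argument also allows $a=-q_*$ and $b=q_*$.
\end{proof}

In what follows, the \emph{torus} is $(\mathbb Z/K\mathbb Z)^d$ with $w_{xy}=1/(2d)$ between neighbours.

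\begin{Corollary}\label{cor:elastic}
Let $\beta>1$ and let $p:\mathbb R^d/\mathbb Z^d\to(-q_*,q_*)$ be $C^1$. On the torus, for the profile $x\mapsto p(x/K)$, both $K^{2-d}\underline\cV$ and $K^{2-d}\overline\cV$ converge as $K\to\infty$ to
\[
\frac{\beta^2}{8d}\int\gamma(|p|)\,|\nabla p|^2 .
\]
\end{Corollary}
\begin{proof}
The lower bound is a Riemann sum in Proposition~\ref{prop:low}. For the upper bound, cut each coordinate cycle into $m$ arcs of length $K/m+O(1)$. Replace each arc by one edge with its series conductance. The new network satisfies $\cD_{w'}\le\cD_w$, $\eta_x=O(m/K)$ and $\sum_x\eta_x=O(m^2K^{d-2})$.

Apply Propositions~\ref{prop:comp} and \ref{prop:up}, divide by $K^{d-2}$, and let $K\to\infty$, $\iota\to0$ and $m\to\infty$ in this order. The error in \eqref{eq:up} vanishes in the first two limits. The term $K^{2-d}(\cD_w-\cD_{w'})(p)$ vanishes in the third, because $\nabla p$ is continuous. By Lemma~\ref{lem:c}(a),(b) and the continuity of $\gamma$ below $q_*$, the sum of the edge costs converges to the stated integral.
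\end{proof}

\subsection{Zero-temperature solution}\label{sec:zero}

Let $\gamma_\infty$ be the minimizer of the zero-temperature Parisi functional of the SK model. It exists and is unique, and $\beta\gamma\to\gamma_\infty$ as $\beta\to\infty$ at its continuity points in $[0,1)$ \cite{AC,CHL}.

\begin{Lemma}\label{lem:zero}
As $\beta\to\infty$, we have $q_*\to1$, $s_\beta\to0$ and $\beta\gamma\mathbf 1_{[0,q_*]}\to\gamma_\infty$ in $L^1$. Moreover $\chi(t)\to\int_{t\wedge1}^1\gamma_\infty$ uniformly, and $0<\int_0^1\gamma_\infty\le1$.
\end{Lemma}
\begin{proof}
By Lemma~\ref{lem:SK}(a), $\E(1-M_{q_*}^2)=1-q_*\le1/\beta$. So $s_\beta\to0$ by Lemma~\ref{lem:SK}(c). For $t<q_*$ we have $\E|M_{q_*}-M_t|\le\E|M_\infty-M_t|=1-t$. Concavity of $\chi$ and H\"older's inequality with exponents $4/3$ and $4$ give
\[
\tfrac12(q_*-t)\chi(t)\le\int_t^{q_*}\chi=\E\big[(M_{q_*}-M_t)(W_{q_*}-W_t)\big]\le C(1-t)^{5/4}.
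\]
Thus $\limsup_\beta\chi(t)\le C(1-t)^{1/4}$, and no mass of $\beta\gamma\,dt$ escapes to $1$. The convergence statements follow. Finally $\chi\le1$, and $e_\beta=(\cP-s_\beta)/\beta$ tends to the SK ground-state energy, which is positive. So the limit of $\chi$ is not zero.
\end{proof}

\begin{Theorem}\label{thm:zero}
Let $\Upsilon:=(\int_0^1\sqrt{\gamma_\infty(s)}\,ds)^2\in(0,1]$. There is a universal bounded function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for every connected network and all $\Lambda_\pm$,
\[
\Upsilon\,\cC\le\liminf_n\cE_n\le\limsup_n\cE_n\le\big(\Upsilon+\omega(\delta)\big)\,\cC .
\]
\end{Theorem}
\begin{proof}
Fix the network. We first compare the ground state with a Gibbs sample. Let $F(\sigma)=\max\{H(\tau):R(\sigma,\tau)\in S_{-1,1}\}$. For every real $\theta$ we have $G(\sigma^*)e^{\theta F(\sigma^*)}\le\mv{e^{\theta F}}$. Take logarithms and expectations, use Lemma~\ref{lem:conc}(a), and optimize over $\theta$. This gives
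\[
\big|\E F(\sigma^*)-\E\mv F\big|\le\big(-n|\Lambda|\,\E\log G(\sigma^*)\big)^{1/2}.
\]
By \eqref{eq:pressure} and the last assertion of Proposition~\ref{prop:up},
\[
\limsup_n\,-\tfrac1n\E\log G(\sigma^*)\le|\Lambda|(\cP-\beta e_\beta)=|\Lambda|s_\beta .
\]
A maximum of $H$ differs from the corresponding $\beta^{-1}\log\sum e^{\beta H}$ by at most $n|\Lambda|\beta^{-1}\log2$. Since $s_\beta\to0$,
\begin{equation}\label{eq:transfer}
\lim_{\beta\to\infty}\limsup_n\big|\cE_n-\beta^{-1}I_n(-1,1)\big|=0 .
\end{equation}
The lower bound now follows from \eqref{eq:lowI} and Lemma~\ref{lem:zero}.

For the upper bound, take $p$ and $w'$ from Lemma~\ref{lem:series} with $[a,b]=[-1,1]$. By Lemma~\ref{lem:conc}(c), replacing $p$ by $q_*p$ changes $\beta^{-1}\overline\cV_w$ by $o(1)$ as $\beta\to\infty$. The two Dirichlet forms still agree at $q_*p$, so \eqref{eq:ratio} holds with $q_*p$ and $q_*g$ in place of $p$ and $g$. Divide it by $\beta$ and let $\beta\to\infty$. By Lemma~\ref{lem:zero},
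\[
\frac{\limsup_n\cE_n}{\cC}\le\frac14\int_0^1\gamma_\infty^{3\ell}(|g(u)|)\,g'(u)\sup_{|u'-u|\le\delta}g'(u')\,du+\frac{C\bar g^2}{\ell^2}\Big(\int_{1-\iota}^1\gamma_\infty+\frac{\bar g\delta}{\ell\iota}\Big),
\]
where $\gamma_\infty^{3\ell}$ is formed from $\gamma_\infty$ as $\gamma^{3\ell}$ is from $\gamma$. Let $\delta\to0$, $\iota\to0$ and $\ell\to0$, and optimize over $g$ as in Theorem~\ref{thm:pos}. The limit is $\frac14(\int_{-1}^1\sqrt{\gamma_\infty(|s|)}\,ds)^2=\Upsilon$. Boundedness of $\omega$ follows in the same way from \eqref{eq:crude}.
\end{proof}

\begin{Corollary}
Let $\cE$ denote either the lower or the upper limit of $\cE_n$ as $n\to\infty$. Then, as $K\to\infty$:

(a) For the balanced chain of depth $K$, with $\Lambda_\pm$ its two end layers, $\cE\sim\Upsilon/K$.

(b) For the torus with $K$ even and $\Lambda_\pm$ two opposite hyperplanes, $\cE\sim\frac{2\Upsilon}dK^{d-2}$.

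(c) For the torus with $\Lambda_-$ the origin and $\Lambda_+$ the vertices at distance at least $K/4$ from it, $\cE\to0$ if $d\le2$, and $\cE$ stays bounded away from zero if $d\ge3$.

The same statements hold for $I_n(a,b)$ under the assumptions of Theorem~\ref{thm:pos}, with $\Upsilon_\beta(a,b)$ in place of $\Upsilon$.
\end{Corollary}
\begin{proof}
In (a), $\cC=\delta=1/K$. In (b), $\cC=2K^{d-2}/d$ and $\delta=2/K$. In (c), $\cC$ is the probability that simple random walk from the origin reaches $\Lambda_+$ before returning, and P\'olya's theorem applies.
\end{proof}

\begin{Remark}
The analogue here of the quantity in \cite{FPV} is $-n^{-1}\E\log\mv{Z_\sigma(S_{a,b})/Z}$, with the Gibbs average inside the logarithm. It is at most $I_n(a,b)$ by Jensen's inequality, so their prediction is consistent with (b). If it holds for this model, then for large $K$ their average is dominated by reference configurations of exponentially small Gibbs mass.
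\end{Remark}

\section{Conclusions}

For wide Boltzmann machines without biases, in which all neurons have the same total coupling variance, the architecture controls the cost of a domain wall through the effective conductance. This holds up to universal constants on every network, and with an exact constant when the voltage drops are small. In a chain, the margin by which the ground state distinguishes its output from the reversed one is inversely proportional to the depth. On lattices, reversing one layer against a distant boundary has vanishing cost exactly when $d\le2$, as in a system with a continuous symmetry.

In all these statements the width tends to infinity before the depth. They do not decide whether long-range order exists at finite width, and they do not cover biases or chains with arbitrary widths and a single coupling variance. For a fixed network we bound the lower and upper limits in $n$ without proving that they coincide.

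\end{document}
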